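\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Estimation Error: A Short Proof of the Pointwise Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the normalized error
$\cE_\sigma=(X-\E[X|Y])/\sigma$ for the observation $Y=X+\sigma Z$.
Barletta, Dytso and Shamai identified its almost sure limit as
$\sigma\to0$: it is $0$ on the discrete component of $X$ and $\E[Z]-Z$
on the absolutely continuous component.

In the first part, we prove this result, under weaker assumptions, from
Lebesgue's differentiation theorem and dominated convergence. The
decomposition theorem for mixtures, which is the long step of the
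original argument, is not needed. In the second part, we show that this
decomposition is false for general singular inputs, even in Gaussian
noise, and we prove a corrected form.
\end{abstract}

\section{Introduction}
Let a real random variable $X$ be observed as $Y=X+\sigma Z$, where
$\sigma>0$ and the noise $Z$ is independent of the input. The error of
the conditional mean, measured in units of $\sigma$, is
\begin{equation}
\cE_\sigma=\frac{X-\E[X|Y]}{\sigma}=\E[Z|Y]-Z .
\end{equation}
We are mainly interested in mixed inputs
\begin{equation}\label{eq:mix}
X=\mathbbm{1}_{\{U=1\}}X_1+\mathbbm{1}_{\{U=2\}}X_2,
\end{equation}
where $U,X_1,X_2,Z$ are independent, $U\in\{1,2\}$, and
$\mathbb{P}[U=1]=\alpha\in[0,1]$. The main result of \cite{BDS} is the
pointwise version of the MMSE dimension formula: if $X_1$ is discrete,
$X_2$ is absolutely continuous, and $Z\in L^1$ is a Doob's random
variable, then
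\begin{equation}\label{eq:main}
\lim_{\sigma\to0}\cE_\sigma=\mathbbm{1}_{\{U=2\}}(\E[Z]-Z)
\quad\text{a.s.}
\end{equation}

The argument in \cite{BDS} finds the limit for each component, and then
compares the estimator of the mixture with those of the components. Our
goal is to remove the comparison. Near a typical value of $X$, the law
of the \emph{whole} mixture already looks like a point mass or like a
multiple of Lebesgue measure. We can therefore pass to the limit
directly in Bayes' formula.

\subsection{Definitions and Notation}
The laws of $X$ and $X_u$ are $\mu$ and $\mu_u$. Lebesgue measure is
$\lambda$, and $p$ is the density of the absolutely continuous part of
$\mu$. Lebesgue's differentiation theorem
\cite[Thms.~7.7 and 7.13]{Rudin} states that, for $\lambda$-a.e.\ $x$,
\begin{equation}\label{eq:leb}
|\mu-p(x)\lambda|\big([x-r,x+r]\big)=o(r),\qquad r\to0,
\end{equation}
where $|\cdot|$ denotes the total variation measure. Let $\mathcal{C}$
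be the set of $x$ that satisfy \eqref{eq:leb} and $p(x)>0$, and let
$\mathcal{A}$ be the set of atoms of $\mu$.

Except in Remark~\ref{rem:cont}, $Z$ has a density $f$. We put
\begin{equation}
g(s)=sf(s),\qquad H(r)=\sup_{|s|\ge r}(1+|s|)f(s),\quad r\ge0 .
\end{equation}
Given a realization $(X,Z)=(x,z)$ and a function $k$, define
\begin{equation}
S(t)=z+\frac{x-t}{\sigma},\qquad
T_\sigma k=\int k(S(t))\,\mu(\mathrm{d}t).
\end{equation}
As in \cite{BDS}, conditional expectations are given by Bayes' formula,
so that at this realization
\begin{equation}\label{eq:bayes}
\cE_\sigma=\frac{T_\sigma g}{T_\sigma f}-z .
\end{equation}

\subsection{Paper Outline and Contributions}
\begin{enumerate}
\item Section~\ref{sec:limit} contains the entire proof of
\eqref{eq:main}:
\begin{itemize}
\item Section~\ref{sec:proof}, Theorem~\ref{thm:main}, finds the limit
on $\mathcal{A}$ and on $\mathcal{C}$ for an arbitrary input, when $H$
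is bounded and integrable.
\item Section~\ref{sec:noise}, Lemma~\ref{lem:doob}, verifies this
condition for Doob's random variables. All four limits in
\cite[Table~I]{BDS} are recovered.
\end{itemize}
\item Section~\ref{sec:decomp} examines the decomposition theorems
\cite[Thms.~5 and 6]{BDS}, which our proof bypasses:
\begin{itemize}
\item Section~\ref{sec:counter}, Theorem~\ref{thm:counter}, shows that
they fail for Gaussian and Laplace noise. We therefore do not reprove
them in their original form.
\item Section~\ref{sec:repair}, Theorem~\ref{thm:repair}, replaces both
by a single corrected statement.
\end{itemize}
\end{enumerate}
The appendices concern only Section~\ref{sec:decomp}.

\subsection{Related Literature}
The limit of $\E[\cE_\sigma^2]$, called the MMSE dimension, was studied
by Wu and Verd\'u \cite{WV}. The almost sure limits were formulated in
\cite{BDS}, where mixtures are treated by adapting Doob's relative limit
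theorem \cite{Doob}.

The tools in our proof are classical. At atoms we use the dominated
convergence argument of \cite[Thm.~4]{BDS}, noting that the rest of the
input need not be discrete. On $\mathcal{C}$ we use the standard
argument for kernels with a decreasing integrable majorant
\cite[Ch.~I]{SW}. Its extension to Lebesgue points of measures appears
in Saeki \cite{Saeki}, and the level-set computation below can be found
in Sarkar \cite[proof of Thm.~2.10]{Sarkar}. We give it in full. Our
contribution to \eqref{eq:main} is to observe that Doob's conditions
supply such a majorant, which makes the relative limit theory
unnecessary.

Our counterexample uses rare events at widely separated scales. Rare
atoms at many scales are also used in \cite{LB}, for a different
question about the MMSE.

\section{On the Limit of $\cE_\sigma$}\label{sec:limit}
In this section, we prove the limits collected in Table~\ref{tab}.

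\begin{table*}[t]
\centering
\caption{The limits of \cite{BDS} and where they are proved here.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
Input & Noise & Limit & In \cite{BDS} & Here\\
\hline\hline
discrete & $f$ bounded and $o(|s|^{-1})$ & $0$ & Thm.~4 &
Theorem~\ref{thm:main}(a)\\ \hline
bounded continuous density & $Z\in L^1$ & $\E[Z]-Z$ & Thm.~2 &
Remark~\ref{rem:cont}\\ \hline
absolutely continuous & $f$ bounded and $O(|s|^{-\beta})$, $\beta>2$ &
$\E[Z]-Z$ & Thm.~3 & Theorem~\ref{thm:main}(b)\\ \hline
discrete--continuous mixture & Doob's random variable in $L^1$ &
$\mathbbm{1}_{\{U=2\}}(\E[Z]-Z)$ & Cor.~1 &
Theorem~\ref{thm:main}, Lemma~\ref{lem:doob}\\ \hline
\end{tabular}
\end{table*}

\subsection{Discrete, Continuous and Mixed Distributions}
\label{sec:proof}

\begin{theorem}\label{thm:main}
Let $X$ have an arbitrary distribution, and suppose that $H$ is bounded.
Then, as $\sigma\to0$:
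\begin{itemize}
\item[(a)] if $H(r)\to0$ as $r\to\infty$, then $\cE_\sigma\to0$ a.s.\
on $\{X\in\mathcal{A}\}$; and
\item[(b)] if $H$ is integrable, then $\cE_\sigma\to\E[Z]-Z$ on
$\{X\in\mathcal{C}\}$.
\end{itemize}
Consequently, if $H$ is bounded and integrable, then \eqref{eq:main}
holds for every discrete $X_1$, every absolutely continuous $X_2$, and
every $\alpha\in[0,1]$.
\end{theorem}

\begin{IEEEproof}
Let $k\in\{f,g\}$, so that $|k(s)|\le H(|s|)$.

(a) We have $S(x)=z$, and $k(S(t))\to0$ for $t\ne x$. By bounded
convergence, $T_\sigma k\to\mu(\{x\})k(z)$. If $x\in\mathcal{A}$ and
$f(z)>0$, then \eqref{eq:bayes} tends to $g(z)/f(z)-z=0$. This suffices,
since $f(Z)>0$ a.s.

(b) Fix $x\in\mathcal{C}$, and put $\nu=|\mu-p(x)\lambda|$ and
$V(r)=\nu([x-r,x+r])$. By \eqref{eq:leb} and $V(r)\le1+2p(x)r$, there is
an $M$ with $V(r)\le Mr$ for all $r\ge0$.

Let $\rho(v)$ be the length of the interval $\{r\ge0:H(r)>v\}$. If
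$|k(S(t))|>v$, then $|S(t)|\le\rho(v)$, and so
$|x-t|\le\sigma(|z|+\rho(v))$. Since
$\int k(S(t))\dd t=\sigma\int k\dd\lambda$, integrating over the levels
$v$ gives
\begin{align}
\left|\frac{T_\sigma k}{\sigma}-p(x)\int k\dd\lambda\right|
&\le\frac1\sigma\int|k(S(t))|\,\nu(\mathrm{d}t)\notag\\
&\le\int_0^{H(0)}
\frac{V\big(\sigma(|z|+\rho(v))\big)}{\sigma}\dd v .
\end{align}
The last integrand tends to $0$ by \eqref{eq:leb}. It is at most
$M(|z|+\rho(v))$, which is integrable because
$\int_0^{H(0)}\rho=\int_0^\infty H$. By dominated convergence,
\begin{equation}
T_\sigma f/\sigma\to p(x)>0,\qquad T_\sigma g/\sigma\to p(x)\E[Z],
\end{equation}
and \eqref{eq:bayes} tends to $\E[Z]-z$.

Finally, for the mixture, $X\in\mathcal{A}$ a.s.\ on $\{U=1\}$. Since
$p=(1-\alpha)f_{X_2}$, we also have $X\in\mathcal{C}$ a.s.\ on
$\{U=2\}$. An integrable nonincreasing $H$ tends to $0$, so (a) and (b)
give \eqref{eq:main}.
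\end{IEEEproof}

\subsection{Conditions on the Noise}\label{sec:noise}
The assumption in (a) says exactly that $f$ is bounded and
$o(|s|^{-1})$. If $f$ is bounded and $O(|s|^{-\beta})$ with $\beta>2$,
then $H$ is bounded and $O(r^{1-\beta})$, hence integrable. This gives
the first and third rows of Table~\ref{tab}.

The conditions for a Doob's random variable are written out as A1--A5 in
\cite[Lemma~1]{BDS}. They involve a positive function
$\delta(\sigma)\to0$ and
$K(\sigma,\gamma)=\sup_{|t|\ge\gamma}|g(z-t/\sigma)|$. They include the
following, for every $z$:
\begin{itemize}
\item[A1)] $f$ and $g$ are bounded;
\item[A2)] $\liminf_{\sigma\to0}\inf_{|t|\le\delta(\sigma)}
f(z-t/\sigma)>0$;
\item[A3)] $K(\sigma,\gamma)=o(\delta(\sigma))$ for every $\gamma>0$;
\item[A4)] for some $b$ and all small $\gamma>0$, we have
$K(\sigma,|t|)\le b|g(z-t/\sigma)|$ when $\delta(\sigma)\le|t|\le\gamma$.
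\end{itemize}
The next lemma gives the last row of Table~\ref{tab}. Its assumption
$Z\in L^1$ is already implicit in \cite[Cor.~1]{BDS}, whose limit
contains $\E[Z]$.

\begin{lem}\label{lem:doob}
Suppose that
\begin{itemize}
\item $Z\in L^1$; and
\item A1, A2 and A4 hold at the single point $z=0$.
\end{itemize}
Then, $H$ is bounded and integrable.
\end{lem}

\begin{IEEEproof}
Boundedness is A1. Since $\int f=1$, A2 forces
$\delta(\sigma)\le r_0\sigma$ for some $r_0\ge1$ and all small $\sigma$.
Given $|s|\ge r_0$, apply A4 with $t=-\sigma s$ and $\sigma$ small to
get
\begin{equation}\label{eq:tail}
H(|s|)\le2\sup_{|s'|\ge|s|}|g(s')|\le2b|g(s)| .
\end{equation}
Hence $\int_{r_0}^\infty H\le2b\,\E|Z|<\infty$.
\end{IEEEproof}

The proof of \eqref{eq:main} is now complete.

\begin{remark}
The lemma also holds if A4 is imposed on the kernel $f$ instead of $g$.
The same substitution gives $F(r):=\sup_{|s|\ge r}f(s)\le bf(r)$ for
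$r\ge r_0$. Then
$H(r)\le(1+r)F(r)+\int_r^\infty F\le b(1+r)f(r)+b\,\mathbb{P}[Z>r]$,
which is integrable.
\end{remark}

\begin{remark}\label{rem:cont}
In the second row of Table~\ref{tab}, $Z$ need not have a density, and
we keep the one-step proof of \cite{BDS}. If $X$ has a bounded
continuous density $p$ and $p(x)>0$, then
\begin{equation}
\E[Z|Y=x+\sigma z]
=\frac{\E[Z\,p(x+\sigma z-\sigma Z)]}{\E[p(x+\sigma z-\sigma Z)]}
\to\E[Z]
\end{equation}
by dominated convergence.
\end{remark}

\section{On the Decomposition of Mixtures}\label{sec:decomp}
In this section, the laws $\mu_1,\mu_2$ in \eqref{eq:mix} are arbitrary.
Let $\cE_{u,\sigma}$ be the normalized error in estimating $X_u$ from
$X_u+\sigma Z$, and put
\begin{equation}
\Delta_\sigma=\cE_\sigma-\mathbbm{1}_{\{U=1\}}\cE_{1,\sigma}
-\mathbbm{1}_{\{U=2\}}\cE_{2,\sigma}.
\end{equation}
Theorems~5 and 6 of \cite{BDS} assert that $\Delta_\sigma\to0$ a.s.\ for
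a Doob's random variable $Z$, when $\mu_1\perp\mu_2$ and when
$\mu_1\ll\mu_2$, respectively.

Suppose that $H$ is bounded and integrable and that $\mu_u$ has no
singular continuous part. Then the assertion holds on $\{U=u\}$,
whatever the other component is. Indeed, $X_u$ a.s.\ lies either in the
set $\mathcal{A}$ of both $\mu$ and $\mu_u$, or in the set $\mathcal{C}$
of both, so Theorem~\ref{thm:main} gives the two errors the same limit.
Singular continuous components behave differently.

\subsection{A Counterexample}\label{sec:counter}
We first need to clarify the quantifiers in A1--A5. If one function
$\delta$ must serve for all $z$, then no density satisfies the
conditions. To see this, take $r_0$ as in the proof of
Lemma~\ref{lem:doob}, and apply A4 with $z=r_0$ and $t=\sigma r_0$. This
gives $|g(2r_0)|\le b|g(0)|=0$, which contradicts A2 at $z=2r_0$.

We therefore allow the functions and constants in A1--A5 to depend on
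$z$. This does not affect Lemma~\ref{lem:doob}, which uses only $z=0$.
The Laplace density then qualifies with $\delta(\sigma)=(|z|+1)\sigma$,
because $f(z\pm r)$ and $|g(z\pm r)|$ are comparable to
$\mathrm{e}^{-r}$ and $r\mathrm{e}^{-r}$ for $r\ge|z|+1$. The Gaussian
is named in \cite{BDS} as an intended example. The next theorem applies
to both.

\begin{theorem}\label{thm:counter}
Suppose that
\begin{itemize}
\item $f$ is continuous and strictly positive; and
\item $f(s)=o(|s|^{-1})$ as $|s|\to\infty$.
\end{itemize}
Then, there are compactly supported laws $\mu_1\perp\mu_2$ such that,
for every $\alpha\in(0,1)$,
\begin{equation}
\limsup_{\sigma\to0}|\Delta_\sigma|
=\limsup_{\sigma\to0}\cE_{1,\sigma}=\infty
\quad\text{a.s.\ on }\{U=1\}.
\end{equation}
The same is true for a pair with $\mu_1\ll\mu_2$.
\end{theorem}
\begin{IEEEproof}
The construction is in Appendix~\ref{app:counter}.
\end{IEEEproof}

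The gap in \cite{BDS} is in the $O(1)$ bound of its Lemma~1. The
estimate of the term $I_5$ there divides an inequality by $1-b$, whereas
A4 forces $b\ge1$.

\subsection{A Corrected Decomposition}\label{sec:repair}
The decomposition becomes true when $\Delta_\sigma$ is measured against
the posterior size of the noise.

\begin{theorem}\label{thm:repair}
Suppose that
\begin{itemize}
\item $0<H(|s|)\le b(1+|s|)f(s)$ for some $b$ and all $s$; and
\item $H(r)=o(1/r)$ as $r\to\infty$.
\end{itemize}
Then, for all $\mu_1,\mu_2$ and all $\alpha\in[0,1]$,
\begin{equation}
\lim_{\sigma\to0}\frac{\Delta_\sigma}{1+\E[\,|Z|\mid Y]}=0
\quad\text{a.s.}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:repair}.
\end{IEEEproof}

Gaussian noise meets these assumptions, and so does every Doob's random
variable. The first assumption follows from A1, \eqref{eq:tail} and A2,
which bounds $f$ away from $0$ on compact sets. The second follows from
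A3 at $z=0$ and $\delta(\sigma)\le r_0\sigma$.

In particular, $\Delta_\sigma\to0$ a.s.\ on the event that
$\E[\,|Z|\mid Y]$ stays bounded. If $Z\in L^1$, the denominator has a
fixed finite mean, so $\Delta_\sigma\to0$ in probability for every
mixture.

\section{Conclusion}
This work obtained the pointwise MMSE dimension formula by taking limits
in Bayes' formula at the atoms and Lebesgue points of the input law. The
noise entered only through an integrable decreasing majorant. It was
also shown that, for singular continuous inputs, the normalized error
can be a.s.\ unbounded and the decomposition of mixtures needs a
normalization. A natural next question is how fast $\cE_\sigma$ can grow
for such inputs.

\appendices

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}
The input has binary digits at widely separated scales, and the digit
$1$ is rare. When it occurs, there is a noise level at which the
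posterior is split evenly between two distant clusters. A small change
of the prior then moves the posterior mean by many multiples of
$\sigma$.

\emph{The inputs.} For $j\ge1$, choose a positive integer $N_j$ such
that
\begin{equation}\label{eq:Nj}
f(z+R)>f(z)/N_j\quad\text{for }|z|\le j,\ 0\le R\le4^j .
\end{equation}
Split the positive integers into consecutive blocks of lengths
$N_1,N_2,\dots$, and set $q_n=1/(4N_j)$ for $n$ in block $j$. Then
$\sum_nq_n=\infty$. For $u\in\{1,2\}$, let $P_u$ be the law of
independent bits $B_n$ with $P_u[B_n=1]=uq_n$. Let $\mu_u$ be the law
under $P_u$ of
\begin{equation}
\sum_{n\ge1}a_nB_n,\qquad a_n=\epsilon_1\cdots\epsilon_n,
\end{equation}
where $\epsilon_n\in(0,1/3]$ will be chosen below. Since
\begin{equation}\label{eq:gap}
\sum_{i>n}a_i\le\tfrac32\epsilon_{n+1}a_n\le\tfrac12a_n,
\end{equation}
the sum determines its digits. By the strong law of large numbers,
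$\sum_{i\le n}B_i/\sum_{i\le n}q_i\to u$ a.s.\ under $P_u$. Hence
$\mu_1\perp\mu_2$.

\emph{Reduction to two points.} Fix $n$ in block $j$, $|z|\le j$, and a
point $x=\sum_ia_ix_i$ with digits $x_i\in\{0,1\}$ and $x_n=1$. Since
$q_n/(1-q_n)<1/N_j$ and $f$ vanishes at infinity, \eqref{eq:Nj} and
continuity give an $R\in[4^j,L_j]$ with
\begin{equation}\label{eq:R}
(1-q_n)f(z+R)=q_nf(z),
\end{equation}
where $L_j<\infty$ depends only on $f$, $j$ and $N_j$. Take
$\sigma=a_n/R$.

Let the digits of the input have law $P_1$ or $\alpha P_1+(1-\alpha)P_2$.
Under that law, let $m$ be the probability of the prefix
$(x_1,\dots,x_{n-1})$, and let $q$ be the conditional probability of
$B_n=1$ given this prefix. In both cases $mq\ge q_1\cdots q_n$.

Consider $t=\sum_ia_iB_i$. If $t$ has the same prefix as $x$, then
\eqref{eq:gap} shows that $S(t)$ is within $2L_j\epsilon_{n+1}$ of
$z+R(1-B_n)$. Otherwise $|x-t|\ge a_{n-1}/2$, and so
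$|S(t)|\ge1/(2\epsilon_n)-j$. The functions $f$ and $g$ are continuous
and vanish at infinity, so they have a common modulus of uniform
continuity $\omega$. For $k\in\{f,g\}$, we obtain
\begin{multline}
\big|T_\sigma k-m\big(qk(z)+(1-q)k(z+R)\big)\big|\\
\le\omega(2L_j\epsilon_{n+1})
+H\big(\max\{0,\tfrac{1}{2\epsilon_n}-j\}\big).
\end{multline}
The main term is at least $q_1\cdots q_n\min_{[-j,j]}f$ for $k=f$, and
at most $H(0)$ in absolute value for $k=g$. These bounds do not involve
$x$, $z$, $\alpha$ or the $\epsilon_i$. Thus there is an $\eta_n>0$,
also independent of them, with the following property. If
$\epsilon_n,\epsilon_{n+1}\le\eta_n$, then \eqref{eq:bayes} is within
$1$ of
\begin{equation}
\Phi(q)=\frac{R(1-q)f(z+R)}{qf(z)+(1-q)f(z+R)}
=\frac{R}{1+\frac{q(1-q_n)}{q_n(1-q)}},
\end{equation}
where the last equality uses \eqref{eq:R}. We now fix
$\epsilon_n=\min\{1/3,\eta_{n-1},\eta_n\}$, with $\eta_0=1$.

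\emph{Comparison of the errors.} Under $P_1$, we have $q=q_n$ and
$\Phi(q)=R/2$. Under the mixture, $q=(1+\pi)q_n$, where $\pi$ is the
probability of $U=2$ given the prefix. Hence $\Phi(q)\le R/(2+\pi)$.

The likelihood ratio of the prefix under $P_2$ and $P_1$ is at least
$\prod_{i<n}(1-2q_i)$. Each block contributes a factor of at least $1/2$
to this product, because $(1-\frac1{2N})^N\ge\frac12$. Therefore
$\pi\ge(1-\alpha)2^{-j}$, and
\begin{equation}\label{eq:blow}
\cE_{1,\sigma}\ge\frac{4^j}{2}-1,\quad
\cE_{1,\sigma}-\cE_\sigma\ge\frac{R\pi}{6}-2
\ge\frac{(1-\alpha)2^j}{6}-2 .
\end{equation}
By the second Borel--Cantelli lemma, $\mu_1$-a.e.\ $x$ has $x_n=1$ for
infinitely many $n$. For such $x$ and every $z$, \eqref{eq:blow} holds
with arbitrarily large $j$ and with $\sigma\le3^{-n}$. This proves the
claim for $\mu_1\perp\mu_2$.

Finally, replace $\mu_2$ by $(\mu_1+\mu_2)/2$, which dominates $\mu_1$.
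The input law becomes $\frac{1+\alpha}2\mu_1+\frac{1-\alpha}2\mu_2$, so
\eqref{eq:blow} holds with $(1+\alpha)/2$ in place of $\alpha$.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:repair}}\label{app:repair}
As in \cite[App.~C]{BDS}, which builds on \cite{WV,Doob}, we work at a
Lebesgue point of a Radon--Nikodym derivative. Fix $u$ with
$\mathbb{P}[U=u]>0$, and let $h(t)=\mathbb{P}[U=u|X=t]\in[0,1]$. Then
$\mu_u$ is proportional to $h\mu$, and $h(X)>0$ a.s.\ on $\{U=u\}$. Put
$D(t)=|h(t)-h(x)|$. For $\mu$-a.e.\ $x$:
\begin{itemize}
\item[(i)] $\int_ID\dd\mu=o(\mu(I))$ as intervals $I\ni x$ shrink to
$x$; and
\item[(ii)] $\liminf_{\sigma\to0}\mu([x-\sigma,x+\sigma])/\sigma>0$.
\end{itemize}
Both facts are clear at atoms. For the other points, let $Q$ be the
quantile function of $\mu$, and write $x=Q(\xi)$. Almost every
$\xi\in(0,1)$ is a Lebesgue point of $h\circ Q$. This gives (i), because
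$Q^{-1}(I)$ is an interval containing $\xi$, of length $\mu(I)\to0$. The
monotone function $Q$ has a finite derivative at almost every $\xi$,
which gives (ii).

Fix such an $x$ with $h(x)>0$, and fix $z$. For $k\in\{f,f+|g|\}$,
define
\begin{equation}
k^*(r)=\sup_{|s|\ge r}k(s),\quad
w(t)=k^*\big(\max\{|S(t)|,|z|+1\}\big).
\end{equation}
The first assumption, together with $f^*(r)\le H(r)/(1+r)$, gives
$0<k(s)\le k^*(|s|)\le bk(s)$. Hence
\begin{equation}\label{eq:comp}
\frac{k^*(|z|+1)}{k^*(0)}\,k(S(t))\le w(t)\le b\,k(S(t)).
\end{equation}

Every nonempty level set $\{w>v\}$ is an interval containing $x$. Given
$\varepsilon>0$, use (i) to choose $\gamma>0$ such that
$\int_ID\dd\mu\le\varepsilon\mu(I)$ for all intervals with
$x\in I\subset[x-\gamma,x+\gamma]$. For small $\sigma$, the level sets
with $v\ge v_\sigma:=H(\gamma/\sigma-|z|)$ lie in $[x-\gamma,x+\gamma]$.
Integrating over the levels, and using $D\le1$ for $v<v_\sigma$, gives
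\begin{equation}
\int Dw\dd\mu\le v_\sigma+\varepsilon\int w\dd\mu .
\end{equation}
The second assumption gives $v_\sigma=o(\sigma)$. Since $w=k^*(|z|+1)$
on $[x-\sigma,x+\sigma]$, (ii) shows that
$v_\sigma=o(\int w\dd\mu)$. As $\varepsilon$ is arbitrary,
\eqref{eq:comp} yields $\int D\,k(S)\dd\mu=o(T_\sigma k)$.

Write $\langle\cdot\rangle$ for the average under the posterior
$f(S)\mu/T_\sigma f$. The two choices of $k$ give $\langle D\rangle\to0$
and $\langle|S|D\rangle=o(1+\langle|S|\rangle)$. In particular,
$\langle h\rangle\to h(x)>0$. On $\{U=u\}$, we conclude that
\begin{align}
|\Delta_\sigma|
&=\left|\langle S\rangle
-\frac{\langle Sh\rangle}{\langle h\rangle}\right|\notag\\
&\le\frac{\langle|S|D\rangle+\langle|S|\rangle\langle D\rangle}
{\langle h\rangle}=o\big(1+\langle|S|\rangle\big).
\end{align}
Since $\langle|S|\rangle=\E[\,|Z|\mid Y=x+\sigma z]$, the theorem
follows.
\hfill\IEEEQED

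\end{document}
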